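\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[boxed,noend]{algorithm2e}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ac}{\overline{\mathcal{A}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hx}{\mathcal{H}}
\newcommand{\On}{\mathcal{O}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\dllite}{\textit{DL-Lite}}
\newcommand{\dlliteaid}{\textit{DL-Lite}_{A,id}}
\newcommand{\ALCHI}{\mathcal{ALCHI}}
\newcommand{\ELI}{\mathcal{ELI}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}

\title{On the tractability of instance-level WIDTIO evolution:
rewritability and a modular law}
\author{Claude}
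\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lenzerini and Savo showed that inserting and deleting ABox assertions
under the WIDTIO principle takes polynomial time for every fixed
$\dlliteaid$ TBox. We determine how far this theorem extends among the
equality-free first-order TBoxes, over concept and role names, that are
invariant under disjoint unions. We combine such TBoxes with denials
and with identification constraints on named individuals. Assuming
$\FPT\neq\Wone$, insertion is tractable in data complexity under every
set of these constraints if and only if two conditions hold: unions of
connected conjunctive queries are rewritable under the TBox, and its
closure operator satisfies a restricted modular law. When both hold,
the results of insertion and deletion are first-order definable. This
covers, for instance, $\dlliteaid$ extended with denials and with
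conjunctions of concept names. For $\ALCHI$ and connected Datalog
TBoxes, the failure of either condition gives coNP-hardness under some
set of constraints. We also show that insertion in $\dlliteaid$ is
coNP-complete in combined complexity.
\end{abstract}

\section{Introduction}

A Description Logic (DL) knowledge base keeps its general axioms in a
TBox and its facts in an ABox. When new facts contradict the old ones,
there are usually many ways of restoring consistency with minimal
change. The principle \emph{When In Doubt Throw It Out}
(WIDTIO)~\cite{Win90} keeps what all of them have in common.

Lenzerini and Savo~\cite{LS11} turned this principle into insertion and
deletion operators that make sense for every DL, do not depend on the
syntax of the ABox, and always return an ABox. Their main theorem says
that both operators can be computed in polynomial time for $\dllite$
inclusions together with any fixed set of local identification
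constraints, although there may be exponentially many minimal changes.
They name denial constraints as the next case to be treated.

In this paper we ask which TBoxes can take the place of the $\dllite$
inclusions in that theorem. Our setting is the following.
\begin{enumerate}
\item The operators are exactly those of~\cite{LS11}.
\item The TBox is any finite equality-free first-order theory over
  concept and role names that is invariant under disjoint unions. This
  includes $\ALCHI$, transitive roles, role chains and connected
  existential rules. It excludes number restrictions and nominals.
\item The TBox is accompanied by denials and by identification
  constraints, including functionality, on named individuals. As
  in~\cite{LS11}, we want tractability for every fixed set of
  constraints. The input consists of the ABox and the facts to be
  inserted or deleted.
\end{enumerate}

A natural guess is that the theorem holds for all TBoxes under which
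queries are rewritable. This is false unless $\mathrm{P}=\mathrm{NP}$.
The single axiom $B\sqcap\exists R\ISA B'$, with suitable local
identification constraints, already makes insertion coNP-hard. The
reason is that old and new facts can jointly entail an atom, and that
different minimal changes can entail it in different ways. On the other
hand, the similar TBox $\{\exists R\ISA H,\ B\sqcap H\ISA B'\}$ is
tractable under all constraints.

We show that the missing condition is a restricted form of the modular
law of lattice theory, imposed on closed ABoxes. If the TBox is
rewritable and modular, both operators are first-order definable. If it
is not modular, insertion is coNP-hard under some constraints. If it is
not rewritable, insertion is intractable under some constraints unless
$\FPT=\Wone$, and it is coNP-hard when the TBox is in $\ALCHI$ or in
connected Datalog.

Section~2 fixes the setting. Section~3 states the main theorem and
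compares it with earlier work. Sections~4 and~5 give the algorithms for
deletion and insertion, and Section~6 proves the lower bounds.
Section~7 returns to $\dlliteaid$, extends it within the tractable
class, and determines its combined complexity.

\section{Preliminaries}

An \emph{atom} is a ground assertion $B(a)$ or $R(a,b)$, where $B$ is a
concept name and $R$ a role name. An \emph{ABox} is a finite set of
atoms. We write $\ind(X)$ for the set of constants of an ABox $X$, and
$X|_K$ for the set of its atoms whose constants all lie in $K$.

A \emph{TBox} is a satisfiable finite set $\T$ of first-order sentences
over concept and role names, without equality, constants or function
symbols, such that a disjoint union of interpretations satisfies $\T$
if and only if each of them does. A \emph{Datalog TBox} consists of
rules whose body is a nonempty connected conjunction and whose head is
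either $\bot$ or an atomic formula over variables of the body.

\medskip\noindent\textbf{Constraints.}\;
A \emph{query} is a connected conjunctive query without equality or
constants and with at most two free variables. A \emph{denial} is the
negation of a Boolean query, its \emph{body}. An \emph{identification
constraint} (ID) is given by a query $q(x,y)$. It requires
$\neg q(a,b)$ for all distinct constants $a,b$ of the ABox. The
path-based ID $(id\;B\;\pi_1,\dots,\pi_n)$ of~\cite{CDLLR08,LS11} is
the case
\[
q(x,y)\;=\;B(x)\wedge B(y)\wedge
  \bigwedge_{i}\exists z\,\bigl(\pi_i(x,z)\wedge\pi_i(y,z)\bigr).
\]
Here $B$ is a \emph{basic concept}, that is, a concept name or
$\exists Q$ for a possibly inverse role $Q$, and each $\pi_i$ is a
composition of such roles and of tests $B'?$ for basic concepts. The ID
is \emph{local} if some $\pi_i$ is a single, possibly inverse, role.

An \emph{ontology} $\On=(\T,\D)$ consists of a TBox and a finite set of
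\emph{constraints}, that is, denials and IDs. An ABox $X$ is
\emph{$\On$-consistent} if it has a model satisfying $\T$ and $\D$. Its
\emph{closure} $\cl_\On(X)$ is then the set of atoms over $\ind(X)$
true in all such models, and $X$ is \emph{closed} if it equals its
closure. An \emph{$\On$-violation set} is an inclusion-minimal
$\On$-inconsistent ABox. We use the same terms for a TBox alone, and
omit $\On$ or $\T$ when it is clear. The sign $\models$ always denotes
entailment under the TBox alone. Adding denials to a TBox gives a TBox,
provided that the result is satisfiable.

Without equality, domain elements can be duplicated freely. So the
unique name assumption has no effect, and we adopt it. ``Bounded''
means bounded independently of the ABox. We use three elementary
properties, for an arbitrary TBox.
\begin{description}
\item[(P1)] Let $h$ be a map on constants with $h(X)\subseteq Y$. If
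  $Y$ is consistent, so is $X$. If $X\models\gamma$, then
  $Y\models h(\gamma)$.
\item[(P2)] If $X$ and $Y$ are consistent and share no constant, then
  $X\cup Y$ is consistent and $\cl(X\cup Y)=\cl(X)\cup\cl(Y)$. An atom
  that is entailed by a consistent $X$ and has a constant outside
  $\ind(X)$ is \emph{valid}, that is, entailed by the TBox alone. A
  valid atom has only one constant.
\item[(P3)] Suppose that every atom of $X$ has a constant in $K$. If
  $|X|$ exceeds a bound depending only on $|K|$ and the signature, then
  some map fixing $K$ sends $X$ onto a proper subset of $X$.
\end{description}
Property (P1) follows by reinterpreting constants, and (P2) by taking
disjoint unions of models. For (P3), identify two constants outside $K$
that are related to $K$ in the same way.

\medskip\noindent\textbf{Rewritable TBoxes.}\;
Our first condition is a standard one.

\begin{definition}
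A TBox $\T$ is \emph{rewritable} if, for every finite set $\N$ of
denials, the $(\T\cup\N)$-violation sets have bounded size.
\end{definition}

By (P1), this says that every union of connected Boolean conjunctive
queries can be rewritten under $\T$ into a union of conjunctive
queries. Its failure is witnessed by the following objects. For
$k\geq2$, a \emph{$k$-chain} for a TBox is an inconsistent ABox $V$
with subsets $W_0,\dots,W_k$, no two of which share a constant, such
that every $V\setminus W_i$ is consistent. A TBox has \emph{explicit
chains} if a $k$-chain can be computed in time polynomial in $k$.

\begin{lemma}\label{lem:chains}
A TBox has violation sets of unbounded size if and only if it has a
$k$-chain for every $k\geq 2$.
\end{lemma}
\begin{proof}
A violation set contained in a $k$-chain meets every $W_i$, so it has
more than $k$ atoms. Conversely, let $V$ be a violation set. It uses
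only predicates of the TBox. If it has $k+1$ atoms no two of which
share a constant, then it is a $k$-chain. Otherwise, some set of at
most $2k$ constants meets all its atoms. By (P3), (P1) and minimality,
$|V|$ is then bounded in terms of $k$. \qed
\end{proof}

Call $\T$ \emph{convex} if every consistent ABox $X$ has a model in
which $q(\bar a)$ holds only if $X\models q(\bar a)$, for all queries
$q$ with one or two free variables and all tuples $\bar a$ over
$\ind(X)$.

\begin{lemma}\label{lem:convex}
If $\T$ is not convex, then $\T\cup\N$ has explicit chains for some
finite set $\N$ of denials. In particular, rewritable TBoxes are
convex.
\end{lemma}
\begin{proof}
By compactness, some consistent $X$ entails a disjunction
$q_1(\bar a_1)\vee\dots\vee q_m(\bar a_m)$ but none of its disjuncts.
Take $m$ minimal. Then $m\geq2$, and $X$ has models $\I_1$ and $\I_2$
in which only the first, respectively only the second, disjunct holds.
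With new predicates $M_j$, $P_1$, $P_2$ and $\mathit{Next}$, let $\N$
consist of the denials whose bodies are the existential closures of
\[
M_j(\bar x)\wedge q_j(\bar x)\quad(1\leq j\leq m),\qquad
P_1(\bar x)\wedge q_1(\bar x)\wedge \mathit{Next}(x_1,y_1)\wedge
P_2(\bar y)\wedge q_2(\bar y).
\]
Take disjoint copies, numbered $0,\dots,2k+1$, of
\[
X\cup\{P_1(\bar a_1),P_2(\bar a_2)\}\cup\{M_j(\bar a_j)\mid j\geq3\}.
\]
Add $M_2(\bar a_2)$ to the first copy and $M_1(\bar a_1)$ to the last.
For $i\leq 2k$, add a $\mathit{Next}$-atom $e_i$ from the first
constant of $\bar a_1$ in copy $i$ to the first constant of $\bar a_2$
in copy $i+1$. Call the result $V$.

In a model of $V$, the first disjunct must hold in copy $0$, hence by
induction in every copy. This is forbidden in the last copy, so $V$ is
inconsistent. To satisfy $V\setminus\{e_i\}$, use $\I_1$ for the copies
up to $i$ and $\I_2$ for the others, and interpret the new predicates
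exactly as asserted. Thus the sets $W_i=\{e_{2i}\}$ make $V$ a
$k$-chain. \qed
\end{proof}

\begin{lemma}\label{lem:sep}
Let $\T$ be convex, let $\On=(\T,\D)$, and let $X$ be a nonempty
$\T$-consistent ABox.
\begin{enumerate}
\item[(a)] $X$ has a model as in the definition of convexity in which,
  moreover, only entailed Boolean queries hold.
\item[(b)] $X$ is $\On$-inconsistent if and only if it entails the body
  of a denial in $\D$, or an instance $q(a,b)$ forbidden by an ID in
  $\D$. If $X$ is $\On$-consistent, then $\cl_\On(X)=\cl_\T(X)$.
\item[(c)] If $\T$ is rewritable, then the $\On$-violation sets have
  bounded size. Over any fixed finite signature, $\On$-consistency and
  the closure of $\On$-consistent ABoxes are then first-order
  definable.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), discard the connected components that contain no constant of
$X$. A match of a Boolean query, together with a path to a constant
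$a$, then gives a true instance $q'(a)$ of a larger query. This
instance is entailed, and hence so is the Boolean query.

For (b), if $X$ entails none of the listed formulas, then the model of
(a) satisfies $\D$. Its atoms over $\ind(X)$ are exactly those of
$\cl_\T(X)$.

For (c), suppose that $X\models q(\bar a)$. For a new predicate $M$,
the ABox $X\cup\{M(\bar a)\}$ is inconsistent with $\T$ and the denial
$\neg\exists\bar x\,(M(\bar x)\wedge q(\bar x))$. Hence a bounded
subset of $X$ entails $q(\bar a)$. Adding at most two atoms, we may
assume that this subset mentions $\bar a$. Now let $\N$ be the set of
denials in $\D$. By (b), an $\On$-violation set is either a
$(\T\cup\N)$-violation set or entails a forbidden $q(a,b)$. In both
cases it is bounded. Likewise, every atom of a closure lies in the
closure of a bounded subset. Over a finite signature there are finitely
many such sets up to renaming, and a first-order formula can list them.
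\qed
\end{proof}

\section{WIDTIO evolution and modular TBoxes}

We first recall the operators, then state our second condition and the
main theorem, and finally discuss earlier work.

\medskip\noindent\textbf{Semantics.}\;
Fix an ontology $\On$. The inputs $\A$ and $F$ are always
$\On$-consistent ABoxes, and we write $\Ac=\cl(\A)$. In~\cite{LS11}, a
consistent ABox $\A'$ accomplishes the insertion of $F$ if
$F\subseteq\cl(\A')$, and the deletion of $F$ if
$F\not\subseteq\cl(\A')$. Among these ABoxes one minimizes, under
inclusion, first $\Ac\setminus\cl(\A')$ and then
$\cl(\A')\setminus\Ac$. The result, written $\A\oplus F$ for insertion
and $\A\ominus F$ for deletion, is the intersection of the closures of
the minimal ABoxes. It is $\Ac$ if there are none.

A \emph{repair} is a maximal $\Sigma\subseteq\Ac$ such that
$\Sigma\cup F$ is consistent. By maximality, a repair is closed and
satisfies $\cl(\Sigma\cup F)\cap\Ac=\Sigma$. For insertion, the first
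minimization says that $\cl(\A')\cap\Ac$ is a repair $\Sigma$, and the
second that $\cl(\A')=\cl(\Sigma\cup F)$. For deletion, replacing $\A'$
by $\cl(\A')\cap\Ac$ loses no further atom of $\Ac$. Therefore
\begin{align*}
\A\oplus F&=\bigcap\{\cl(\Sigma\cup F)\mid\Sigma\text{ is a repair}\},\\
\A\ominus F&=\bigcap\{S\mid S\text{ is a maximal closed subset of }\Ac
  \text{ with }F\not\subseteq S\}\qquad(F\neq\emptyset).
\end{align*}
The \emph{insertion problem} for $\On$ asks whether a given set of
atoms is contained in $\A\oplus F$.

\begin{example}\label{ex:crew}
Let $\T$ consist of
$\mathit{Pilot}\sqcap\mathit{OnBoard}\ISA\mathit{Crew}$ and
$\mathit{Steward}\sqcap\mathit{OnBoard}\ISA\mathit{Crew}$, and let a
denial say that nobody on board is both a pilot and a steward. Insert
$F=\{\mathit{OnBoard}(a)\}$ into
$\A=\{\mathit{Pilot}(a),\mathit{Steward}(a)\}$. Each of the two repairs
keeps one old atom, and
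$\A\oplus F=\{\mathit{OnBoard}(a),\mathit{Crew}(a)\}$. The algorithm
of~\cite{LS11} returns $F$ and the old atoms common to all repairs, so
outside its intended logic it would miss $\mathit{Crew}(a)$. \qed
\end{example}

\begin{definition}
A TBox is \emph{modular} if, for every closed ABox $X$, every ABox $Y$
such that $X\cup Y$ is consistent, and every finite set $K$ of
constants, the set $L=\cl(X\cup Y)|_K$ satisfies
\begin{equation}\label{eq:mod}
L\;\subseteq\;\cl\bigl(Y\cup(X\cap\cl(Y\cup L))\bigr).
\end{equation}
\end{definition}

In words, to derive $L$ in the presence of $Y$, it is enough to use the
atoms of $X$ that can in turn be recovered from $Y$ and $L$. Write
$\vee$ for the closure of a union and $\wedge$ for intersection, and
put $G=\cl(Y\cup L)$. Then \eqref{eq:mod} is the modular law
$Y\vee(X\wedge G)=(Y\vee X)\wedge G$ for this particular $G$. Note that
$X\cap G$ always contains $X|_K$.

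\begin{example}\label{ex:nonmod}
Each of the following TBoxes is rewritable but not modular. In each
case $X\cap\cl(Y\cup L)$ is empty, while $L\not\subseteq\cl(Y)$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\T & X & Y & K\\ \hline
B\sqcap\exists R\ISA B' & \{R(a,u)\} & \{B(a)\} & \{a\}\\
\exists R.B\ISA B' & \{R(a,u)\} & \{B(u)\} & \{a\}\\
R\circ S\ISA P & \{R(a,u)\} & \{S(u,b)\} & \{a,b\}\\
R(x,y)\wedge S(x,y)\to B(x) & \{R(a,u)\} & \{S(a,u)\} & \{a\}
\end{array}
\]
The last TBox becomes modular if we add $B(x)\wedge R(x,y)\to S(x,y)$
and $B(x)\wedge S(x,y)\to R(x,y)$. Indeed, an atom $B(a)\in L$ outside
$X\cup\cl(Y)$ comes from a role atom of $X$ and one of $Y$, and the
former can now be recovered from the latter and $B(a)$. The role atoms
of $L$ follow from its concept atoms and $(X\cup Y)|_K$. \qed
\end{example}

\begin{theorem}\label{thm:main}
Let $\T$ be a TBox, hence equality-free and invariant under disjoint
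unions.
\begin{enumerate}
\item If $\T$ is rewritable and modular, then, for every finite set
  $\D$ of constraints and every fixed finite signature, $\A\oplus F$
  and $\A\ominus F$ are first-order definable from $\A$ and $F$. In
  particular, they are computable in time polynomial in $|\A|+|F|$.
\item If $\T$ is not modular, then the insertion problem for $(\T,\D)$
  is coNP-hard for some $\D$.
\item If $\T$ is not rewritable, then there is a $\D$ for which
  $\A\oplus F$ is not computable in polynomial time unless
  $\FPT=\Wone$. If, in addition, $\T$ is an $\ALCHI$ or Datalog TBox,
  then the insertion problem is coNP-hard for some $\D$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Comparison with related work.}\;
The closest result is the theorem of Lenzerini and Savo~\cite{LS11},
later extended to inconsistent knowledge bases~\cite{LS12,Savo13}.
Lembo et al.~\cite{LLRRS15} obtain first-order rewritings for the
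intersection of repairs in $\dllite$ with IDs and denials. De Giacomo
et al.~\cite{DORS21} obtain first-order rewritings of updates in
$\dllite_A$, where the minimal insertion is unique (see
also~\cite{CKNZ10}). In all these logics an entailed atom follows from
a single assertion, so the situation of Example~\ref{ex:crew} cannot
arise. Borgwardt, Nhu and R\"oger~\cite{BNR26} have recently treated
conjunctions in $\dllite$. Their operator is different: it uses
priorities among conjuncts to select one outcome. These works give
algorithms for particular languages. To our knowledge, no necessary and
sufficient condition on the TBox was known.

Intersections of closures of repairs also occur in
inconsistency-tolerant query answering~\cite{Bie12}. Lower bounds in
that area are known for many ontology languages~\cite{Ros11,LMM22}, and
are proved by exhibiting a hard ontology in the language. Ours apply to
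every TBox that fails one of the two conditions. They also have to cope
with $\A$ being consistent, and being closed before it is repaired.

Several of our tools have earlier sources. Classifying single TBoxes,
and deriving hardness from an entailed disjunction as in
Lemma~\ref{lem:convex}, follows Lutz and Wolter~\cite{LW17}. Invariance
under disjoint unions is used for this purpose in~\cite{HLPW20}.
Certifying by a bounded number of conflicts that a repair omits given
facts is an idea of Chomicki and Marcinkowski~\cite{CM05}, and its
one-atom case is the key theorem of~\cite{LS11}. The assumption
$\FPT\neq\Wone$ plays the same part as in Grohe's
theorem~\cite{Gro07}. The product construction in Lemma~\ref{lem:alchi}
is taken from Larose, Loten and Tardif~\cite{LLT07}.

\section{Deletion for rewritable modular TBoxes}

We begin with two consequences of modularity.

\begin{lemma}\label{lem:local}
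Let $\T$ be modular.
\begin{enumerate}
\item[(a)] If $X$ is closed, $X\cup Y$ is consistent and
  $\ind(Y)\subseteq K$, then $\cl(X\cup Y)|_K=\cl(X|_K\cup Y)$.
\item[(b)] If $X\cup\{e\}$ is consistent, $\beta\in\cl(X\cup\{e\})$,
  and the atoms $e$ and $\beta$ share no constant, then
  $\beta\in\cl(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), all constants of $\cl(Y\cup L)$ lie in $K$, so
$X\cap\cl(Y\cup L)=X|_K$. Thus \eqref{eq:mod} gives one inclusion, and
the other is clear.

For (b), apply \eqref{eq:mod} to $\cl(X)$, $Y=\{e\}$ and
$K=\ind(\{\beta\})$. By (P2), $\cl(Y\cup L)=\cl(Y)\cup L$. Hence, by
(P2) again,
\[
\beta\in\cl\bigl(\cl(Y)\cup\cl(X)|_K\bigr)=\cl(Y)\cup\cl(X)|_K .
\]
Since $\beta\notin\cl(Y)$, the claim follows. \qed
\end{proof}

In the rest of this section and in the next one, $\T$ is rewritable and
modular, $\On=(\T,\D)$, and a finite signature containing that of $\On$
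is fixed. Consistency refers to $\On$. By Lemmas~\ref{lem:convex}
and~\ref{lem:sep}, closures under $\On$ and under $\T$ agree on
consistent ABoxes.

If $F=\emptyset$ or $F\not\subseteq\Ac$, then $\A\ominus F=\Ac$. The
next theorem reduces the remaining case to conditions on at most five
constants at a time, however large $F$ is.

\begin{theorem}\label{thm:del}
Let $\emptyset\neq F\subseteq\Ac$ and $\alpha\in\Ac$. Then
$\alpha\notin\A\ominus F$ if and only if there are $f\in F$ and, for
$K=\ind(\{f,\alpha\})$, a closed set $L\subseteq\Ac|_K$ with
$f\notin L$, such that for every $u\in\ind(\A)$ some closed
$S_u\subseteq\Ac|_{K\cup\{u\}}$ satisfies
\[
S_u|_K=L\qquad\text{and}\qquad
F|_{K\cup\{u\}}\subseteq\cl(S_u\cup\{\alpha\}).
\]
\end{theorem}
\begin{proof}
$(\Rightarrow)$ Let $S$ be a maximal closed subset of $\Ac$ not
containing $F$, with $\alpha\notin S$. Then
$F\subseteq\cl(S\cup\{\alpha\})$. Choose $f\in F\setminus S$, and put
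$L=S|_K$ and $S_u=S|_{K\cup\{u\}}$. These sets are closed, and
Lemma~\ref{lem:local}(a) gives the required inclusion.

$(\Leftarrow)$ Start from $Y=L$ and add the sets $S_u$ with $u\notin K$
one at a time. When $S_u$ is added, its restriction to
$K'=K\cup\ind(Y)$ is $L\subseteq Y$. So Lemma~\ref{lem:local}(a) gives
$\cl(S_u\cup Y)|_{K'}=\cl(Y)$, and the equality $\cl(Y)|_K=L$ is
preserved. Next add all atoms of $F$ that have no constant in $K$. By
Lemma~\ref{lem:local}(b), the closure $S$ of the resulting set still
omits $f$.

Every other atom of $F$ lies in some $F|_{K\cup\{u\}}$, so
$F\subseteq\cl(S\cup\{\alpha\})$. Extend $S$ to a maximal closed subset
of $\Ac$ not containing $F$. This subset omits $\alpha$. \qed
\end{proof}

Once $f$, $\alpha$ and $u$ are given, there are boundedly many choices
for $L$ and $S_u$. By Lemma~\ref{lem:sep}(c), the condition of
Theorem~\ref{thm:del} is therefore first-order. This proves
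Theorem~\ref{thm:main}(1) for deletion.

\section{Insertion for rewritable modular TBoxes}

We must decide whether an atom $\beta$ follows from $F$ and each
repair. The difficulty is that $\beta$ may have unboundedly many
derivations. Modularity lets us replace them by boundedly many
consistency tests.

\begin{definition}
Let $\beta$ be an atom over $\ind(\A\cup F)$. A \emph{witness} for
$\beta$ is an ABox $L$ over the constants of $\beta$ such that
$\beta\in L$, $F\cup L$ is consistent, and
\[
L\subseteq\cl\bigl(F\cup(\Ac\cap\cl(F\cup L))\bigr).
\]
\end{definition}

In Example~\ref{ex:crew}, a witness for $\mathit{Crew}(a)$ contains
this atom and exactly one of $\mathit{Pilot}(a)$ and
$\mathit{Steward}(a)$.

\begin{theorem}\label{thm:witness}
For every repair $\Sigma$, we have $\beta\in\cl(\Sigma\cup F)$ if and
only if $\Sigma\cup F\cup L$ is consistent for some witness $L$ for
$\beta$.
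\end{theorem}
\begin{proof}
$(\Rightarrow)$ Let $L$ be the restriction of $\cl(\Sigma\cup F)$ to
the constants of $\beta$. Then $\beta\in L$, and $\Sigma\cup F\cup L$
is consistent. As $\Sigma$ is closed, \eqref{eq:mod} gives
$L\subseteq\cl(F\cup(\Sigma\cap\cl(F\cup L)))$. Since
$\Sigma\subseteq\Ac$, the set $L$ is a witness.

$(\Leftarrow)$ Let $Z=\Ac\cap\cl(F\cup L)$. The set $\Sigma\cup F\cup Z$
is contained in $\cl(\Sigma\cup F\cup L)$, so it is consistent. By the
maximality of $\Sigma$, we have $Z\subseteq\Sigma$. Hence
$\beta\in L\subseteq\cl(F\cup Z)\subseteq\cl(\Sigma\cup F)$. \qed
\end{proof}

Let $v$ bound the size of the $\On$-violation sets, and let $w$ be the
number of ABoxes over two given constants. Both numbers are independent
of $\A$ and $F$, and every atom has at most $w$ witnesses. This leads
to Algorithm~\ref{alg:ins}.

\begin{algorithm}[htbp]
\KwIn{$\On$-consistent ABoxes $\A$ and $F$}
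\KwOut{$\A\oplus F$}
$\mathit{Res}\leftarrow$ the set of all atoms over $\ind(\A\cup F)$\;
\ForEach{atom $\beta$ over $\ind(\A\cup F)$}{
  \ForEach{$S\subseteq\Ac$ such that $|S|\leq vw$ and $S\cup F$ is
    consistent}{
    \If{$S\cup F\cup L$ is inconsistent for every witness $L$ for
      $\beta$}{remove $\beta$ from $\mathit{Res}$\;}
  }
}
\Return{$\mathit{Res}$}\;
\caption{$\mathit{ModularInsertion}(\A,F)$}\label{alg:ins}
\end{algorithm}

\begin{theorem}
$\mathit{ModularInsertion}$ computes $\A\oplus F$ in time polynomial in
$|\A|+|F|$, and its output is first-order definable from $\A$ and $F$.
\end{theorem}
\begin{proof}
If $\beta$ is removed because of $S$, extend $S$ to a repair $\Sigma$.
By Theorem~\ref{thm:witness}, $\beta\notin\cl(\Sigma\cup F)$.
Conversely, let $\Sigma$ be a repair with
$\beta\notin\cl(\Sigma\cup F)$. By the same theorem, we can choose a
violation set in $\Sigma\cup F\cup L$ for each witness $L$. The atoms
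of $\Sigma$ in these sets form a set $S$ of size at most $vw$ that
causes $\beta$ to be removed.

The set $S$ can be named by boundedly many quantified variables, and
$L$ ranges over at most $w$ possibilities. All tests are first-order by
Lemma~\ref{lem:sep}(c). \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}(1).

\section{Intractability of insertion}

We give one reduction for each of the two conditions. Both use a fixed
set of local IDs, by means of which $F$ can forbid chosen combinations
of atoms. An \emph{exclusion} is a set of one, two or three atoms. An
interpretation \emph{respects} a family $\Hx$ of exclusions if it
falsifies some atom of each member of $\Hx$.

\begin{lemma}\label{lem:code}
Let $\T$ be a TBox over a finite signature $\sigma$. There are a finite
set $\E$ of local path-based IDs and a polynomial-time map from
families $\Hx$ of exclusions over $\sigma$ to ABoxes $\code(\Hx)$ with
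the following properties. Here $S$ is any $\sigma$-ABox and $\beta$ any
$\sigma$-atom, both avoiding the new constants of $\code(\Hx)$.
\begin{enumerate}
\item[(a)] $S\cup\code(\Hx)$ is $(\T,\E)$-consistent if and only if
  some model of $\T$ and $S$ respects $\Hx$.
\item[(b)] If $S\not\models\beta$, then
  $S\cup\code(\Hx)\not\models\beta$.
\item[(c)] On $\sigma$-ABoxes, $\E$ affects neither consistency nor
  closure.
\end{enumerate}
\end{lemma}
\begin{proof}
Discard the exclusions that use a predicate empty in all models of
$\T$. For each triple $(P_1,P_2,P_3)$ of the remaining predicates, take
new roles $E,E_i,E'_i$ and put
$(id\;\exists E\;E,\pi_1,\pi_2,\pi_3)$ into $\E$. Here
$\pi_i=E_i\circ P_i?$ if $P_i$ is a concept name, and
$\pi_i=E_i\circ P_i\circ E'_i$ if it is a role name.

Write an exclusion as $\{\gamma_1,\gamma_2,\gamma_3\}$, with
repetitions if necessary. Its code uses the roles for its triple of
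predicates. It consists of $E(g,s)$ and $E(g',s)$, for new constants
$g,g',s$, and of the following atoms for each $i$:
\begin{itemize}
\item $E_i(g,c)$ and $E_i(g',c)$, if $\gamma_i=P_i(c)$;
\item $E_i(g,c)$, $E'_i(d,z)$, $E_i(g',c')$, $P_i(c',d')$ and
  $E'_i(d',z)$, for new constants $c',d',z$, if $\gamma_i=P_i(c,d)$.
\end{itemize}
Let $\code(\Hx)$ be the union of these codes. If all $\gamma_i$ are
true, then $g$ and $g'$ violate the ID.

Conversely, take a model of $\T$ and $S$. Form its disjoint union with
a model of $\T$ for each atom $P_i(c',d')$ and for each other new
constant, and interpret the new roles exactly as asserted. This gives a
model of $\T$ and $S\cup\code(\Hx)$, and proves (b). In this model, the
only distinct constants with a common $E$-filler are the pairs $g,g'$.
Such a pair has a common $\pi_i$-filler exactly when $\gamma_i$ is
true. In the role case, this is because $z$ is the only $\pi_i$-filler
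of $g'$, and $g$ can reach $z$ only through $c$ and $d$. This proves
(a). For (c), interpret the new roles as empty. \qed
\end{proof}

\noindent\textbf{Failure of rewritability.}\;
Closing $\A$ may create shortcuts through a large violation set. We
avoid them by putting the indispensable parts $W_1,\dots,W_k$ of a
chain into $F$, and letting the repair choose which copies of them to
connect.

\begin{theorem}\label{thm:clique}
Suppose that $\T$ has a $k$-chain for every $k\geq2$. There is a finite
set $\E$ of local IDs such that $\A\oplus F$ is not computable in
polynomial time for $(\T,\E)$ unless $\FPT=\Wone$. If $\T$ has explicit
chains, the insertion problem for $(\T,\E)$ is coNP-hard.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:code} to the signature $\sigma$ of $\T$. Let a
nonempty simple graph and a $k$-chain $V,W_0,\dots,W_k$ be given. We
may drop the atoms of $V$ outside $\sigma$. Put
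$V_0=V\setminus(W_1\cup\dots\cup W_k)$.

For $1\leq i\leq k$, replace $\ind(W_i)$ by one copy for each vertex
$u$, called the \emph{cell} $(i,u)$. Keep the other constants of $V$,
and let $p$ send each constant to its original. A \emph{link} of a cell
is a role atom over $\sigma$ and these constants with exactly one
argument in the cell. Cells $(i,u)$ and $(j,u')$ \emph{clash} if
$i\neq j$ and the vertices $u,u'$ are equal or nonadjacent. Let $\Hx$
consist of all $\{\gamma,\delta\}$ where $\gamma$ is a link of one cell
and $\delta$ is a link of a cell clashing with it. Let $F_0$ contain a
copy of $W_i$ in each cell $(i,u)$, and put
\[
\A=\{\gamma\mid p(\gamma)\in V_0\},\qquad F=F_0\cup\code(\Hx).
\]
By (P1), $\A$ is consistent and $p(\Ac)\subseteq\cl(V_0)$. Also
$W_0\subseteq\A$, and $W_0$ contains no link. Call a cell \emph{active}
in $S\subseteq\Ac$ if $S$ contains one of its links.

\smallskip\noindent\emph{Claim.} If no two active cells clash, and for
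some $i$ no cell $(i,u)$ is active, then $S\cup F$ is consistent.

\smallskip
Split $S\cup F_0$ into parts without common constants: one for each
inactive cell, and the remainder. For each part there is a $j\geq1$
such that the part involves no cell $(j,u)$. For the remainder take
$j=i$, and for a single cell use $k\geq2$. Then $p$ maps the part into
$(V\setminus W_j)\cup\cl(V_0)\subseteq\cl(V\setminus W_j)$, so the part
is $\T$-consistent. In a disjoint union of models of the parts, all
links of inactive cells are false. This union respects $\Hx$, and
Lemma~\ref{lem:code}(a) proves the claim. In particular, $F$ is
consistent.

\smallskip
Suppose that the graph has no $k$-clique, and let $\Sigma$ be a repair.
No two cells active in $\Sigma$ clash, so some $i$ has no active cell.
The claim applies to $\Sigma\cup W_0$, whence $W_0\subseteq\Sigma$.

Suppose instead that $u_1,\dots,u_k$ is a clique. Let $\iota$ embed $V$
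using the cells $(i,u_i)$, and put $S=\iota(V_0\setminus W_0)$. Then
$S\cup F_0$ is the disjoint union of $\iota(V\setminus W_0)$ and copies
of the sets $W_i$, all of which are consistent. A disjoint union of
their models respects $\Hx$. So $S$ extends to a repair. This repair
does not contain $W_0$, since $S\cup W_0\cup F_0\supseteq\iota(V)$.

Thus $W_0\subseteq\A\oplus F$ if and only if there is no $k$-clique.
The construction is polynomial in $|V|$ and the size of the graph. With
explicit chains, this proves coNP-hardness.

In general, assume that $\oplus$ is computable in polynomial time. Then
$\T$-consistency of $\sigma$-ABoxes is decidable. Indeed, single atoms
form finitely many cases, and for consistent $X$ and $\{e\}$, the union
is consistent exactly when $X\subseteq X\oplus\{e\}$. So exhaustive
search finds a $k$-chain in time depending only on $k$. The reduction
then puts the $\Wone$-complete problem \textsc{Clique}~\cite{DF95} into
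$\FPT$. \qed
\end{proof}

\noindent\textbf{Failure of modularity.}\;
The second reduction uses many copies of a counterexample to
\eqref{eq:mod}, glued along $K$. One copy may entail atoms in another,
so we first put the counterexample into a form that accounts for this.

Let $X,Y,K,L$ be as in the definition of modularity, and let
$Z=\cl(X\cup Y)$. A superscript $i\geq0$ on an atom or ABox means that
every constant outside $K$ is replaced by its $i$-th new copy. Put
\[
X^+=\{\gamma\in X\mid Z^0\cup Y^1\models\gamma^1\}.
\]

\begin{lemma}\label{lem:counter}
If $\T$ is not modular, then $X,Y,K$ can be chosen so that
$Y\cup X^+\not\models\beta$ for some $\beta\in L$.
\end{lemma}
\begin{proof}
Assume that $Y\cup X^+\models L$ for all choices. We derive
\eqref{eq:mod}.

First let $\ind(Y)\subseteq K$. Then $Y^1\subseteq Z^0$, so by (P2)
every atom of $X^+$ is valid or lies in $X|_K$. Hence
$Y\cup X|_K\models L$ in this case.

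Now let $X,Y,K$ be arbitrary. By (P1), $Z^0\cup Y^1$ is consistent.
Apply the first case to the closed set $Z^0$, the ABox $Y^1$ and
$K'=K\cup\ind(Y^1)$. As $Z^0|_{K'}=L$, we get
\[
Y^1\cup L\models\cl(Z^0\cup Y^1)|_{K'}.
\]
For $\gamma\in X^+$, the atom $\gamma^1$ is valid or belongs to the set
on the right. So $Y\cup L\models\gamma$, and $\gamma$ is valid or lies
in $X'=X\cap\cl(Y\cup L)$. Thus $X'\models X^+$, and therefore
$Y\cup X'\models L$.

It remains to check that $L$ has no constant outside $\ind(Y\cup X')$.
An atom of $L$ with such a constant would be valid, and its constant
would occur in $X$. As $X$ is closed, the atom would lie in
$X|_K\subseteq X'$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:sat}
If $\T$ is convex and not modular, then the insertion problem for
$(\T,\E)$ is coNP-hard for some finite set $\E$ of local IDs.
\end{theorem}
\begin{proof}
Fix $X,Y,K,\beta$ as in Lemma~\ref{lem:counter}. Let $\sigma$ consist
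of the predicates of $\T$, $X$ and $Y$ and a new concept name $\Lit$,
and take $\E$ from Lemma~\ref{lem:code}. Let $\varphi$ be a CNF formula
with clauses numbered $1,\dots,m$, where $m\geq1$. The idea is that
copy $i$ derives $\beta$ unless the repair satisfies clause $i$.

For $U\subseteq\{1,\dots,m\}$, put
\[
M_U=Z^0\cup Y^1\cup\dots\cup Y^m\cup\bigcup_{i\in U}Z^i .
\]
This ABox is consistent by (P1). Let $\Gamma$ be the set of atoms over
$\sigma\setminus\{\Lit\}$ and the constants of $Z^1,\dots,Z^m$. For
$\gamma\in\Gamma$, let $J(\gamma)$ be the set of superscripts on its
constants, so that $|J(\gamma)|\leq2$. Mapping all copies outside
$J(\gamma)$ to copy $0$ shows that
\begin{equation}\label{eq:two}
M_U\models\gamma\quad\text{if and only if}\quad
M_{U\cap J(\gamma)}\models\gamma .
\end{equation}
The same map shows that only copy $0$ and the copies in $J(\gamma)$
matter. So these entailments can be read from a finite table that does
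not depend on $\varphi$.

Use the literals over the variables of $\varphi$ as further constants.
Let $\Hx$ contain
\begin{itemize}
\item $\{\Lit(x),\Lit(\neg x)\}$ for every variable $x$;
\item $\{\gamma\}\cup\{\Lit(\ell_i)\mid i\in I\}$ whenever
  $\gamma\in\Gamma$, $I\subseteq J(\gamma)$,
  $M_{J(\gamma)\setminus I}\not\models\gamma$, and $\ell_i$ is a
  literal of clause $i$ for each $i\in I$.
\end{itemize}
Put
\[
\A=X^1\cup\dots\cup X^m\cup\{\Lit(\ell)\mid\ell\text{ a literal}\},
\qquad F=Y^1\cup\dots\cup Y^m\cup\code(\Hx).
\]
The ABox $\A$ is consistent. Its closure consists of
$X^*=\cl(X^1\cup\dots\cup X^m)\subseteq\Gamma$, the $\Lit$-atoms, and
valid atoms. For $S\subseteq\Ac$, let
$\Lambda=\{\ell\mid\Lit(\ell)\in S\}$, and let $U$ be the set of
clauses with no literal in $\Lambda$.

\smallskip\noindent\emph{Claim.} $S\cup F$ is consistent if and only if
$\Lambda$ has no complementary pair and $M_U\models S\cap X^*$.

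\smallskip
A complementary pair is an exclusion. If $M_U\not\models\gamma$ for
some $\gamma\in S\cap X^*$, then by \eqref{eq:two} the set $S$ contains
an exclusion for $\gamma$ with $I=J(\gamma)\setminus U$. So the two
conditions are necessary.

Conversely, by convexity, $M_U$ has a model in which only the entailed
atoms of $\Gamma$ are true. (To apply the definition, first make $M_U$
mention all our constants by means of a new concept name.) Interpret
$\Lit$ as $\Lambda$. We obtain a model of $S$ and of all $Y^i$ that
respects the exclusions of the first kind. If all $\Lit$-atoms of an
exclusion of the second kind are true, then
$U\cap J(\gamma)\subseteq J(\gamma)\setminus I$. By \eqref{eq:two},
$M_U\not\models\gamma$, so $\gamma$ is false. Lemma~\ref{lem:code}(a)
now proves the claim. In particular, $F$ is consistent.

\smallskip
Suppose that $\varphi$ is unsatisfiable. For every repair $\Sigma$,
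there is then some $i\in U$. As $X^i\subseteq M_U$, the claim and
maximality give $X^i\subseteq\Sigma$. So
$\beta\in\cl(X^i\cup Y^i)\subseteq\cl(\Sigma\cup F)$.

Suppose that $\varphi$ is satisfiable. The $\Lit$-atoms of a satisfying
assignment extend to a repair $\Sigma$, for which $U=\emptyset$. Take
$\gamma\in\Sigma\cap X^*$, and let $\delta$ be $\gamma$ with its
superscripts erased. Then $\delta\in X$, by (P1) and because $X$ is
closed. By the claim, $M_\emptyset\models\gamma$. Merging the copies
$1,\dots,m$ into copy $1$ gives $Z^0\cup Y^1\models\delta^1$, so
$\delta\in X^+$. Thus erasing superscripts maps
$(\Sigma\cap X^*)\cup Y^1\cup\dots\cup Y^m$ into $X^+\cup Y$, and it
fixes $\beta$. By (P1), the former set does not entail $\beta$. Valid
atoms and $\Lit$-atoms do not change this. By Lemmas~\ref{lem:code}(b)
and~\ref{lem:sep}(b), $\beta\notin\cl(\Sigma\cup F)$.

Hence $\beta\in\A\oplus F$ if and only if $\varphi$ is unsatisfiable.
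\qed
\end{proof}

\noindent\textbf{Datalog and $\ALCHI$.}\;
For these two languages we can dispense with the assumption
$\FPT\neq\Wone$. For Datalog, modularity alone is the criterion.

\begin{lemma}\label{lem:datalog}
Every modular Datalog TBox $\T$ is rewritable.
\end{lemma}
\begin{proof}
Fix a finite set $\N$ of denials, viewed as rules with head $\bot$, and
work in the signature of $\T\cup\N$. Let $X$ be consistent and minimal
with $\gamma\in\cl_\T(X)$. By Lemma~\ref{lem:local}(b), every atom of
$X$ shares a constant with $\gamma$. So $X$ is bounded, by (P3) and
(P1).

Let $V$ be a $(\T\cup\N)$-violation set with $|V|\geq2$. Call an atom
\emph{early} if it lies in $\cl_\T(V')$ for a proper subset $V'$ of
$V$. The atoms of $V$ are early, and the rules derive $\bot$ from $V$.
So some rule instance has early premises and a conclusion that is
$\bot$ or is not early. By the first paragraph, its premises follow
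from a bounded subset of $V$. This subset cannot be proper, so $V$ is
bounded. \qed
\end{proof}

For $\ALCHI$ we use two known facts. First, for every $\ALCHI$ TBox
over a finite signature $\sigma$ there is a finite $\sigma$-structure
$\mathfrak B$ such that a $\sigma$-ABox is consistent if and only if it
maps homomorphically to $\mathfrak B$~\cite{BCLW14,LW17}. Second, if
the substructure-minimal finite structures with no homomorphism to
$\mathfrak B$ have bounded diameter, then there is a finite set of
finite structures such that a finite structure fails to map to
$\mathfrak B$ exactly when one of them maps to
it~\cite[Lemma~2.4]{LLT07}. In that case every violation set is a
homomorphic image of a member of this set. So, for an $\ALCHI$ TBox,
violation sets of unbounded size have unbounded diameter.

\begin{lemma}\label{lem:alchi}
If an $\ALCHI$ TBox $\T$ is not rewritable, then $\T\cup\N$ has
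explicit chains for some finite set $\N$ of denials.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:convex}, we may assume that $\T$ is convex. An $\ELI$
concept is built from $\top$ and concept names by $\sqcap$ and
$\exists Q$, where $Q$ is a possibly inverse role. We first show that
$\T\cup\{C\ISA\bot\}$ has unbounded violation sets for some $\ELI$
concept $C$.

Suppose not. Taking for $C$ a new concept name $M$, we see that the
$\T$-violation sets are bounded. Using $C$ and $M\sqcap C$ as in
Lemma~\ref{lem:sep}(c), we see that an entailed formula
$\exists x\,C(x)$ or $C(a)$ follows from a subset of the ABox whose
size is bounded in terms of $C$.

Fix any finite set $\N$ of denials, and let $X$ be nonempty,
$\T$-consistent and $(\T\cup\N)$-inconsistent. Take the model $\I$ of
Lemma~\ref{lem:sep}(a), and unravel it into a forest model $\J$ as
usual. Between constants, $\J$ has the role atoms obtained from single
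atoms of $X$ by the role inclusions. Below each constant $a$, it has
the tree of all paths $aQ_1d_1\cdots Q_nd_n$ of $\I$. The edge for a
step $Q_i$ carries exactly the roles that include $Q_i$, and concept
names are inherited from $\I$. Since $\J$ is bisimilar to $\I$ and
satisfies the role inclusions, it is a model of $\T$ and $X$. So it
contains a match of the body $q$ of some denial in $\N$.

As $q$ is connected, the match is either a single bounded subtree, or
consists of boundedly many role atoms between constants and bounded
subtrees rooted at constants. Describe each subtree by an $\ELI$
concept $C$, using the roles $Q_i$ of its edges and the concept names
of $q$. Only finitely many concepts can arise. The corresponding
formula $\exists x\,C(x)$ or $C(a)$ holds in $\I$, so it is entailed by
$X$, and hence by a bounded subset of $X$. These subsets, with one atom
of $X$ for each role atom between constants, entail $q$. Thus $\T$ is
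rewritable, a contradiction.

So some $\ALCHI$ TBox $\T'=\T\cup\{C\ISA\bot\}$ has violation sets of
unbounded diameter, and its additional axiom is a denial. Let
$\mathfrak B$ be its structure and let $n=2k+1$. We define an ABox $V$
whose constants are arranged in levels $0,\dots,n$. They are $(0,b,*)$,
$(i,b,b')$ for $0<i<n$, and $(n,*,b')$, where $b,b'$ range over
$\mathfrak B$. Let $p_1$ return $b$ on the levels below $n$, and let
$p_2$ return $b'$ on the levels above $0$. An atom belongs to $V$ if
its constants lie within two consecutive levels, and each $p_j$ that is
defined on all of them maps it to a fact of $\mathfrak B$.

Let $W_i$ consist of the atoms of $V$ joining level $2i$ to level
$2i+1$, for $0\leq i\leq k$. Then $V\setminus W_i$ maps to
$\mathfrak B$, by $p_1$ up to level $2i$ and by $p_2$ above it. So it
is consistent.

Finally, take a violation set $V'$ with constants $u,u'$ at distance at
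least $n$. By minimality, there are maps $h_1,h_2$ from $\ind(V')$ to
$\mathfrak B$ such that $h_1$ preserves the atoms without $u'$ and
$h_2$ those without $u$. Send each constant $c$ to level
$\min(\mathrm{dist}(u,c),n)$, with coordinates $h_1(c)$ and $h_2(c)$
where these are present. This maps $V'$ homomorphically to $V$. So $V$
is inconsistent, and it is a $k$-chain of size $O(k)$. \qed
\end{proof}

We can now prove parts (2) and (3) of Theorem~\ref{thm:main}. If $\T$
is not convex, Lemma~\ref{lem:convex} and Theorem~\ref{thm:clique},
applied to $\T\cup\N$, give coNP-hardness with $\D=\N\cup\E$. Together
with Theorem~\ref{thm:sat}, this proves (2). If $\T$ is not rewritable,
then by Lemma~\ref{lem:chains} some $\T\cup\N$ has $k$-chains for all
$k$, and Theorem~\ref{thm:clique} gives the first statement of (3). The
second follows from Lemma~\ref{lem:alchi} and Theorem~\ref{thm:clique}
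for $\ALCHI$, and from Lemma~\ref{lem:datalog} and (2) for Datalog.

\section{The case of $\dlliteaid$}

We take $\dlliteaid$ with its standard restriction~\cite{CDLLR08}: IDs
are local, and roles and attributes used in IDs or functionality
assertions are not specialized by inclusions. The positive inclusions
form the TBox, the negative ones are denials, and functionality is an
ID. We treat attributes as roles. Value domains only rule out single
ill-typed assertions, which do not occur in consistent inputs, and make
some attributes empty, which is expressed by denials.

In this logic it makes no difference that we apply IDs to constants
only. In the chase of the positive inclusions, an element receives a
new neighbour along an unspecialized role, in a given direction, only
if it has none. So two distinct elements with a common filler for such
a role are both constants. The chase maps homomorphically into every
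model, fixing the constants. Hence, for an ABox consistent in our
sense, the chase satisfies the denials and satisfies the IDs on all its
elements. Consistency and closure are therefore the same under both
readings.

The next theorem thus contains the data complexity result
of~\cite{LS11}.

\begin{theorem}\label{thm:horn}
Let $\T$ consist of role inclusions $Q\ISA Q'$, inclusions $B\ISA B'$
between basic concepts, and inclusions $A_1\sqcap\dots\sqcap A_n\ISA B$
where the $A_i$ are concept names and $B$ is basic. Then $\T$ is
rewritable and modular. Hence insertion and deletion are first-order
definable under every fixed set of denials and IDs.
\end{theorem}
\begin{proof}
Rewritability is standard~\cite{ACKZ09}. A match in the chase depends
on boundedly many role atoms and on the basic concepts of boundedly
many constants. The latter are preserved if we keep, for each such
constant, one atom for each basic concept asserted of it.

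For modularity, we may replace $Y$ by $\cl(Y)$. It suffices to show
that every $\beta\in\cl(X\cup Y)$ follows from the atoms of $X\cup Y$
over the constants of $\beta$. A role atom follows from a single atom,
so it already lies in $X\cup Y$. For a constant $a$, let $C_1$ be the
set of basic concepts implied for $a$ by the concept atoms about $a$ in
$X\cup Y$. Let $C_2$ be the set of those implied by a single role atom
of $X\cup Y$. As $X$ and $Y$ are closed, every concept name in $C_2$ is
in $C_1$. So $C_1\cup C_2$ is closed under all inclusions, and contains
all basic concepts of $a$ in the chase. In particular, every concept
name entailed for $a$ is in $C_1$. \qed
\end{proof}

By Example~\ref{ex:nonmod} and Theorem~\ref{thm:sat}, a single conjunct
$\exists R$ in place of a concept name can make insertion coNP-hard.

The exponent of Algorithm~\ref{alg:ins}, like that of the algorithm
of~\cite{LS11}, depends on the IDs. Our last result shows that no
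algorithm is polynomial in the IDs as well, unless
$\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:combined}
For $\dlliteaid$, with the inclusions and IDs part of the input,
consistency is decidable in polynomial time and the insertion problem
is coNP-complete. Hardness holds with no inclusions and a single ID
whose paths have length one.
\end{theorem}
\begin{proof}
Negative inclusions can be checked, and closures computed, in
polynomial time~\cite{CDLLR07}. By Lemma~\ref{lem:sep}(b), it remains
to test whether $q(a,b)$ is entailed, for each ID and each pair of
distinct constants. This formula is the conjunction of $B(a)$, $B(b)$
and the path queries $\pi_i\circ\pi_i^{-}$ from $a$ to $b$, and the
conjuncts can be tested separately. Replace each test $\exists Q$ by a
new concept name $A_Q$ with $\exists Q\ISA A_Q$. Each conjunct is then
a two-way regular path query, and entailment of such queries under
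$\dllite_{\mathcal R}$ is polynomial in combined
complexity~\cite{BOS15}. So consistency is polynomial. To refute
$\beta\in\A\oplus F$, guess $\Sigma\subseteq\Ac$ and check that it is a
repair with $\beta\notin\cl(\Sigma\cup F)$.

For hardness, take a CNF formula over $x_1,\dots,x_n$, with $n\geq1$,
and the ID $(id\;B\;S_0,S_1,\dots,S_n)$. Below, $i$ ranges over
$1,\dots,n$ and $t$ over $\{0,1\}$. Let $\A$ consist of
$\alpha=S_0(a,c)$ and all atoms $S_i(a,t)$. Let $F$ consist of
\begin{itemize}
\item $B(a)$, $B(b)$, $S_0(b,c)$ and all atoms $S_i(b,t)$;
\item for each clause $j$, the atoms $B(d_j)$, $S_0(d_j,c_j)$,
  $S_0(a,c_j)$, and those $S_i(d_j,t)$ for which setting $x_i=t$ makes
  no literal of clause $j$ true.
\end{itemize}
Both ABoxes are consistent. For $S\subseteq\A$, only the pairs $a,b$
and $a,d_j$ can violate the ID in $S\cup F$. The first does so exactly
when $S$ contains $\alpha$ and a value for every variable. The second
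does so exactly when $S$ contains a full assignment falsifying clause
$j$. Hence some repair omits $\alpha$ if and only if the formula is
satisfiable. \qed
\end{proof}

It is remarked without proof in~\cite{LS11} that detecting a violation
set is NP-complete in the size of the IDs. By
Theorem~\ref{thm:combined}, under the standard restriction this fails
unless $\mathrm{P}=\mathrm{NP}$. The hardness lies in deciding whether
some repair omits a given atom. A similar gap between evaluating a
query and deciding the relevance of a fact was found in~\cite{BFL26}.

\section{Conclusions}

Among equality-free TBoxes invariant under disjoint unions, and
assuming $\FPT\neq\Wone$, the tractability theorem of Lenzerini and
Savo holds under all denials and IDs exactly for the rewritable modular
ones. For these, both operators are first-order definable.

The characterization quantifies over the constraints. A TBox that fails
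it may still be tractable under a particular set of constraints, and we
have not classified such pairs. We have also not studied how to decide
the two conditions for a given TBox, or when deletion alone is
tractable. Finally, number restrictions in the TBox would need
different reductions, since ours rely on duplicating individuals.

\end{document}
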